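# A Random-Precision Swap Algorithm for Noisy Submodular Maximization at the Optimal Curvature Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function $f$ on $n$ elements under a cardinality constraint $\kappa$, given $R$-sub-Gaussian samples of its marginal gains. Write $\bar R=\kappa R/f(OPT)$. Chen, Xing and Crawford obtain the ratio $1-1/e-\alpha$ with $\tilde O(n\bar R^2/\alpha^3+n/\alpha)$ samples in the worst case. We improve both the ratio and the sample complexity. Given an upper bound $c$ on the curvature of $f$, where $c=1$ is always valid, our algorithm attains the ratio $1-c/e-\alpha$ with high probability. For $c/\kappa\le\alpha\le c$ it takes
$$\tilde O\Big(\frac{n\bar R^2}{c\,\alpha}+\frac{nc}{\alpha}\Big)$$
samples, which is linear in $1/\alpha$. We also prove that the first term is optimal up to logarithmic factors when the budget and the ground set are large enough.

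## 1 Introduction

A function $f:2^U\to\mathbb R_{\ge0}$ on a ground set of size $n$ is submodular if the gain $f(S\cup\{u\})-f(S)$ of a new element can only shrink as $S$ grows. It is monotone if no gain is negative. Coverage, summarization and influence objectives have both properties. Monotone Submodular Maximization with a Cardinality constraint (MSMC) asks for a best set $OPT$ of at most $\kappa$ elements.

When gains come from simulation or human feedback, they can only be sampled. For this setting, Chen, Xing and Crawford [1, Theorem 3] prove that their algorithm CTG returns, with probability $1-\delta$, a set with
$$f(S)\ge(1-1/e-\alpha)f(OPT)-2\kappa\epsilon\quad\text{using}\quad \tilde O\big(n(1+R^2/\epsilon^2)/\alpha\big)\text{ samples}.\tag{1}$$
With exact values, a better ratio is available. Functions of curvature $c$ admit a ratio arbitrarily close to $1-c/e$, and no larger constant is possible with polynomially many queries [2]. We determine how many samples this ratio costs.

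Our starting point is that most elements need never be measured to precision $\epsilon$. We give each candidate a random precision and penalize it accordingly. If the penalties cause a noticeable loss, then optimal elements must sometimes win. Holding those elements creates slack in the usual analysis, and the slack repays the loss. Our contributions are as follows.

1. Section 3 introduces the selection procedure `Random Precision Select` (RPS). Its expected cost is linear in the inverse precision.

2. Section 4 gives the algorithm `SeededSwap`. With $d=\max\{\epsilon,cf(OPT)/\kappa\}$, it guarantees $f(S)\ge(1-c/e)f(OPT)-\kappa\epsilon$. The part of its sample complexity due to noise is
$$\tilde O\Big(\frac{nR^2}{\epsilon d}+\frac{nR^2}{\kappa\epsilon^2}\Big).$$

3. Section 5 proves a lower bound of $\Omega(nR^2/(\epsilon d))$ for large budgets and ground sets. In that regime, the rate changes from $1/\epsilon^2$ to $1/\epsilon$ once $\epsilon$ falls below $cf(OPT)/\kappa$.

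### 1.1 Related Work

The noise model is that of Singla et al. [3] and Chen et al. [1]. For the ratio $1-1/e-\alpha$ in expectation, the noisy stochastic greedy analysis of Fourati et al. [4] gives a $1/\alpha^2$ rate. The same rate corresponds to the $O(\kappa\sqrt{nT\log(n/\kappa)})$ bandit regret of Nikolaou and Terzi [5], where each observed reward is itself submodular. The case $c=0$ is top-$\kappa$ arm identification, whose complexity at constant confidence is of order $nR^2/\epsilon^2$ [6].

For curvature $c$, the greedy ratio is $(1-e^{-c})/c$ [7], and Mokhtari et al. [8] reach it with stochastic gradients. The ratio $1-c/e$ is due to Sviridenko, Vondrák and Ward [2]. Harvey et al. [9] approach it online with full information.

Several of our tools are borrowed. We split $f$ into a submodular and a linear part as in [2], with the linear part of [10], and we use Feldman's time-dependent weighting [11]. Swaps at Poisson times, with bandit selection and preprocessing to bound the gains, come from Ganz Rozenman et al. [12]. Our slack is the gap between a partial derivative of the multilinear extension and an expected gain, which also underlies measured continuous greedy [13]. Random precisions are related to candidate subsampling [14] and to unequal confidence widths for bandit arms [15]. The hard functions follow the hidden-set construction of Nemhauser and Wolsey [16].

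## 2 Preliminary Definitions and Notations

We assume $1\le\kappa\le n$ and $f(\emptyset)=0$, and write $\Delta f(S,u)=f(S\cup\{u\})-f(S)$. A query $(S,u)$ returns an independent $R$-sub-Gaussian sample with mean $\Delta f(S,u)$. We write $x_+=\max\{x,0\}$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\delta$, $2+R/\epsilon$ and $2+f(OPT)/\epsilon$.

**Curvature.** The function $f$ has curvature at most $c\in[0,1]$ if $\Delta f(S,u)\ge(1-c)\Delta f(\emptyset,u)$ whenever $u\notin S$. Every contraction $S\mapsto f(Q\cup S)-f(Q)$ inherits this bound. We put $\rho=1-c/e$.

**Estimates.** An *estimate of precision $z$* is an average of fresh samples, sized by Hoeffding's inequality to lie within $z$ of its mean. For a gain this takes $\tilde O(1+R^2/z^2)$ samples. By telescoping, $f(S)$ takes $\tilde O(|S|+|S|^2R^2/z^2)$ samples.

We analyze an idealized execution in which every estimate is projected onto the interval of radius $z$ around its mean. The proof of Theorem 2 shows that the real execution agrees with it with high probability.

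## 3 Random Precision Selection

RPS receives an incumbent $s$ and a set $\mathcal C$ of candidates. Each of these items $u$ has an unknown weight $W_u$ that can be sampled, and any two weights differ by at most $2$. The *cost* of a call is the sum of the inverse squared precisions of its estimates.

> **Algorithm 1: RPS**$(s,\mathcal C,z,D)$, where $0<z\le1$ and $D>0$
>
> 1. For each $u\in\mathcal C$, independently draw $\zeta_u$ uniformly from $[0,D]$, and set $z_u=z+\zeta_u$.
> 2. For each $u$ with $\zeta_u\le1/2$, compute an estimate $\hat W_u$ of precision $z_u$, and set $Y_u=\hat W_u-3z_u$. If there is no such $u$, return $s$.
> 3. Let $u$ maximize $Y_u$. Compute an estimate $\hat W_s$ of precision $z_u$.
> 4. Return $u$ if $\hat W_u\ge\hat W_s+2z_u$. Otherwise return $s$.

**Theorem 1.** *RPS has expected cost at most $2|\mathcal C|/(Dz)$, and its output $v$ satisfies $W_v\ge W_s$. For every nonempty $T\subseteq\mathcal C$ with average weight $\bar W$,*
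$$\mathbb E[W_v-W_s]+\frac{4D}{|T|}\Pr(v\in T)\ \ge\ \bar W-W_s-4z .$$

Any shortfall against $T$ beyond $4z$ is therefore matched by a proportional chance of returning a member of $T$. The proof is in Appendix A.

## 4 Monotone Submodular Maximization

### 4.1 Algorithm Description

Call an instance *regular* if it has curvature at most $c$, all its marginal gains lie in an interval of length $1$, and $c$ times any singleton value is at most $1$. `SeededSwap` first reduces the problem to a regular instance $(f_1,U_1,k)$ with accuracy $\epsilon_1$. It then builds a few starting sets, called seeds, and completes each by a swap process.

The algorithm uses the constants
$$\gamma=\tfrac1{3000},\qquad\theta=\tfrac{\gamma}{10},\qquad\beta=\tfrac{\theta\gamma}{e},\qquad\varphi=\tfrac{\beta}{80},$$
and the levels $\mathcal A=\{2^{-i}: i\in\mathbb Z_{\ge0},\ 2^{-i}>\sqrt{\epsilon_1}/2\}$.

> **Algorithm 2: SeededSwap**$(c,\epsilon,\delta)$
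>
> 1. *Scale.* Start from $x=\max\{R,\epsilon\}$. Run CTG with $\alpha=1/10$ and precision $x/4$, and let $v$ estimate the value of its output with precision $\kappa x/2$. If $v\ge4\kappa x$, set $\hat V=5v/2$ and continue. Otherwise return $\emptyset$ if $x\le\epsilon/10$, and repeat with $x/2$ if not.
> 2. *Nearly linear case.* Set $b=c\hat V/\kappa$. If $b\le\epsilon/2$, estimate all singletons with precision $\epsilon/4$ and return the top $\kappa$.
> 3. *Large gains.* Starting from $Q=\emptyset$, scan $U$ once. Add $u$ to $Q$ if an estimate of $\Delta f(Q,u)$ of precision $\hat V/\kappa$ is at least $9\hat V/\kappa$.
> 4. *Narrow band.* For $u\notin Q$, let $m_u$ estimate $\Delta f(Q,u)$ with precision $b$. Let $\lambda$ be the $(\kappa-|Q|)$-th largest estimate. Set
> $$Q'=\{u:m_u>\lambda+12b\},\quad U_1=\{u:|m_u-\lambda|\le12b\},\quad k=\kappa-|Q\cup Q'|,$$
> $$f_1(S)=\frac{f(Q\cup Q'\cup S)-f(Q\cup Q')}{36b},\qquad\epsilon_1=\min\Big\{1,\frac{\kappa\epsilon}{36bk}\Big\}.$$
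> 5. *Seeds.* For each $a\in\mathcal A$, do the following with precision $\varphi a$. Compute estimates $\hat w_u$ of $f_1(\{u\})$. Starting from $P=\emptyset$, scan $U_1$ in decreasing order of $\hat w_u$ while $|P|<\lfloor k/2\rfloor$. Append $u$ if the estimate of $\Delta f_1(P,u)$ is at least $\hat w_u-3\varphi a$. The seeds are $\emptyset$ and all prefixes of these lists whose length is a power of two.
> 6. *Candidates.* Run Algorithm 3 from each seed $\lceil\log_2(2/\delta)\rceil$ times. As a further candidate, let $S_0$ be the top $k$ singletons of $f_1$, estimated with precision $1/3600$.
> 7. *Selection.* Estimate $f_1$ on each candidate with precision $k\epsilon_1/4$. Return the best one together with $Q\cup Q'$.

To describe the swap process, define
$$w_u=f_1(\{u\}),\qquad \ell_u=(1-c)w_u,\qquad g=f_1-\ell,$$
where $w$ and $\ell$ extend additively to sets. Then $g$ is monotone and submodular, with $\Delta g(S,u)\le cw_u\le1$.

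Fix a seed $P$, and put $k'=k-|P|$, $\sigma=k'/k\ge1/2$ and $\mu(t)=e^{-\sigma(1-t)}$. Let $B^t$ contain each element of a set $B$ independently with probability $t$. At time $t$, with current set $B$, define for $u\notin P$
$$\partial_u=\mathbb E\,\Delta g\big(P\cup(B\setminus\{u\})^t,u\big),\qquad W_u=\ell_u+\mu(t)\partial_u .$$
The quantity $\ell_u+\partial_u$ is an average of gains of $f_1$, and $\partial_u\in[0,1]$. Hence the weights differ by at most $2$.

Let $X$ sample the gain of $u$ under $f_1$ at a fresh draw of $P\cup(B\setminus\{u\})^t$, and let $X'$ sample $w_u$. Then $\mu X+(1-\mu)(1-c)X'$ has mean $W_u$. It is $\sqrt{1+R_1^2}$-sub-Gaussian, where $R_1=R/(36b)$.

For a sufficiently large absolute constant $C$, set $h(t)=t(1-t)$ and
$$\xi=\frac{\beta^2\varphi}{1000|\mathcal A|},\quad \eta=\frac{\xi\beta}{288},\quad \epsilon'=\frac{\epsilon_1}{C\ln(e/\epsilon_1)},\quad L=C\Big(1+\frac1{k\epsilon_1}\Big),$$
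$$z(t)=\min\{1,\epsilon'/h(t)\},\qquad D(t)=\eta k\,t(1-t)^2 .$$

> **Algorithm 3: Swap process from seed $P$**
>
> 1. Let $B$ be any $k'$-subset of $U_1\setminus P$.
> 2. Run a Poisson process of rate $Lk'/t$ on $\{t\in(0,1):h(t)>\epsilon'\}$. At each arrival $t$, choose $s\in B$ uniformly and replace it by $\mathrm{RPS}(s,\,U_1\setminus(P\cup B),\,z(t),\,D(t))$.
> 3. Return $P\cup B$. Abandon the run if its total cost would exceed $40Ln\ln(1/\epsilon')/(\eta\epsilon')$.

### 4.2 Theoretical Guarantee

**Theorem 2.** *Let $f$ be monotone and submodular with curvature at most $c$. Let $\epsilon>0$, $\delta\in(0,1/2]$ and $d=\max\{\epsilon,cf(OPT)/\kappa\}$. With probability at least $1-\delta$:*

- *`SeededSwap` returns a set with $|S|\le\kappa$ and*
$$f(S)\ge(1-c/e)f(OPT)-\kappa\epsilon;$$
- *the total number of samples is*
$$\tilde O\left(n\Big(\frac{R^2}{\epsilon d}+\frac d\epsilon\Big)\Big(1+\frac d{\kappa\epsilon}\Big)\right).$$

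The proof is in Appendix B. The table compares worst-case bounds for a total error of $\alpha f(OPT)$, with $\bar R=\kappa R/f(OPT)$ and logarithms omitted.

| Algorithm | Ratio | Samples |
|---|---|---|
| CTG [1] | $1-1/e-\alpha$ | $n\bar R^2/\alpha^3+n/\alpha$ |
| Noisy stochastic greedy [4] | $1-1/e-\alpha$, in expectation | $n\bar R^2/\alpha^2+n$ |
| Theorem 2, any $f$, $\alpha\ge1/\kappa$ | $1-1/e-\alpha$ | $n\bar R^2/\alpha+n/\alpha$ |
| Theorem 2, $c/\kappa\le\alpha\le c$ | $1-c/e-\alpha$ | $n\bar R^2/(c\alpha)+nc/\alpha$ |

The improvement is asymptotic, and we have not optimized constants or logarithms. CTG may still be cheaper on instances with large gaps, or when the noise is negligible and $\alpha<1/\kappa$.

## 5 Lower Bound

We scale $f$ so that $f(OPT)=\Theta(\kappa)$. The parameter $d$ is then of order $d_0=\max\{\epsilon,c\}$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $c\in[0,1]$, $\epsilon\in(0,1]$ and $R>0$, and suppose that*
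$$\kappa\ge C_0\frac{d_0}{\epsilon}\ln\Big(2+\frac{nR^2}{\epsilon^2}\Big),\qquad n\ge C_0\,\kappa\,\frac{d_0}{\epsilon}\ln\frac{2d_0}{\epsilon}.$$
*Consider monotone submodular functions of curvature at most $c$ with $\kappa\le f(OPT)\le6\kappa$, observed with $\mathcal N(0,R^2)$ noise. Suppose that on each of them, with probability at least $1/2$, an algorithm takes at most $N$ samples and returns a feasible $S$ with $f(S)\ge\rho f(OPT)-\kappa\epsilon$. Then*
$$N\ge \frac{nR^2}{64000\,\epsilon d_0}.$$

The algorithm may know $c$ and may query sets of any size. Under these hypotheses, the last factor in Theorem 2 is $O(1)$. Its noise term is therefore optimal up to logarithms, and so is the whole bound when $R\ge d$. We do not claim optimality outside this range. The proof is in Appendix C.

## References

[1] W. Chen, S. Xing, V. G. Crawford. A threshold greedy algorithm for noisy submodular maximization. arXiv:2312.00155. See also: Adaptive threshold sampling for pure exploration in submodular bandits, UAI 2025.

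[2] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. SODA 2015.

[3] A. Singla, S. Tschiatschek, A. Krause. Noisy submodular maximization via adaptive sampling with applications to crowdsourced image collection summarization. AAAI 2016.

[4] F. Fourati, C. J. Quinn, M.-S. Alouini, V. Aggarwal. Combinatorial stochastic-greedy bandit. AAAI 2024.

[5] I. Nikolaou, E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.

[6] Y. Zhou, X. Chen, J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. ICML 2014.

[7] M. Conforti, G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. Discrete Applied Mathematics, 1984.

[8] A. Mokhtari, H. Hassani, A. Karbasi. Stochastic conditional gradient methods: from convex minimization to submodular maximization. arXiv:1804.09554.

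[9] N. Harvey, C. Liaw, T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. NeurIPS 2020.

[10] R. Iyer, S. Jegelka, J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. NIPS 2013.

[11] M. Feldman. Guess free maximization of submodular and linear sums. Algorithmica, 2021.

[12] A. Ganz Rozenman, A. Kulik, R. Schwartz, M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071.

[13] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS 2011.

[14] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, A. Krause. Lazier than lazy greedy. AAAI 2015.

[15] T. Lattimore. The Pareto regret frontier for bandits. NIPS 2015.

[16] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Mathematics of Operations Research, 1978.

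# Appendix

## A Appendix for Section 3

**Proof of Theorem 1.** Each candidate has expected cost at most $D^{-1}\int_0^\infty(z+\zeta)^{-2}d\zeta=1/(Dz)$. The incumbent's estimate at most doubles the total. If a candidate $u$ is returned, then $W_u\ge\hat W_u-z_u\ge\hat W_s+z_u\ge W_s$.

Put $Y_u=-\infty$ for candidates that are not estimated. The others satisfy $W_u-4z_u\le Y_u\le W_u$. If the largest index $Y_u$ exceeds $W_s$, then $\hat W_u>W_s+3z_u\ge\hat W_s+2z_u$, so $u$ is returned.

Let $M$ be the maximum of $W_s$ and the indices outside $T$, and let $Y=\max_{u\in T}Y_u$. It follows that $W_v\ge\max\{M,Y\}$, and that $v\in T$ whenever $Y>M$.

Condition on $M$, which is independent of $(\zeta_u)_{u\in T}$, and let $x\ge M$. The inequality $4\zeta_u<W_u-4z-x$ forces $\zeta_u<1/2$, because $W_u-x\le2$. It therefore implies $Y_u>x$. With $\Lambda=4D/|T|$, independence gives
$$\Pr(Y\le x\mid M)\le\exp\Big(-\sum_{u\in T}\frac{(W_u-4z-x)_+}{4D}\Big)\le e^{-(\bar W-4z-x)_+/\Lambda}.$$
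For $A=(\bar W-4z-M)_+$ we obtain
$$\mathbb E[(Y-M)_+\mid M]+\Lambda\Pr(Y>M\mid M)\ge\int_0^A(1-e^{-y/\Lambda})\,dy+\Lambda(1-e^{-A/\Lambda})=A.$$
Add $M-W_s$ and take expectations. ∎

## B Appendix for Section 4

Section B.1 justifies the reduction. In the swap process, an optimal element in $B$ repays the loss of RPS unless its singleton value is unusually large. Section B.2 finds a seed that compensates for those exceptional elements. Section B.3 analyzes the process, and Section B.4 combines the results.

Throughout, $O$ is an optimal $k$-subset for $f_1$, and $V=f_1(O)$.

### B.1 Reduction to a Regular Instance

By (1), each round of Step 1 gives $f(OPT)/2-\kappa x\le v\le f(OPT)+\kappa x$. Hence the test succeeds whenever $f(OPT)\ge10\kappa x$, and success implies
$$f(OPT)\le\hat V\le4f(OPT).$$
If Step 1 returns $\emptyset$, then $f(OPT)<\kappa\epsilon$ and the guarantee holds. Every round has $x\ge R$ or $x\ge d/20$, so this step takes $\tilde O(n(1+R^2/d^2))$ samples.

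If Step 2 returns $S$, then $cf(OPT)\le\kappa\epsilon/2$ and $d=\epsilon$. Curvature gives
$$f(S)\ge(1-c)\big(f(OPT)-\kappa\epsilon/2\big)\ge f(OPT)-\kappa\epsilon,$$
using $\tilde O(n(1+R^2/\epsilon^2))$ samples. In the remaining case $d/2\le b\le4d$, and in particular $c>0$.

**Lemma 4.** *The instance $(f_1,U_1,k)$ is regular, $1\le k\le|U_1|$, and*
$$f(Q\cup Q')+36b\rho V\ge\rho f(OPT).$$
*Moreover, either $cV\ge\gamma k$ or $f(Q\cup Q'\cup S_0)\ge\rho f(OPT)$.*

**Proof.** Every element added in Step 3 has gain at least $8\hat V/\kappa$, so $|Q|\le\kappa/8$. Every other element ends with $\Delta f(Q,u)\le10\hat V/\kappa$, so $c\,\Delta f(Q,u)\le10b$. All gains of $u$ on supersets of $Q$ thus lie in $[m_u-11b,m_u+b]$. For $u\in U_1$ they lie in $[\lambda-23b,\lambda+13b]$, which proves regularity.

Put $k_1=\kappa-|Q|$. Fewer than $k_1$ estimates exceed $\lambda$, and at least $k_1$ are at least $\lambda$. This gives $1\le k\le|U_1|$.

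Let $T$ be a best set of $k_1$ elements to add to $Q$. If $T$ contained an element with $m_u<\lambda-12b$, exchanging it for a missing element with estimate at least $\lambda$ would improve $T$. If $T$ omitted an element of $Q'$, exchanging a member with estimate at most $\lambda$ for it would also improve $T$. So $Q'\subseteq T\subseteq Q'\cup U_1$.

Take $|OPT|=\kappa$, and put $j=|Q\setminus OPT|$ and $y=8j\hat V/\kappa\le f(Q)$. By curvature, $f(OPT\cup Q)\ge f(OPT)+(1-c)y$. The set $OPT\setminus Q$ has $k_1+j$ elements. By submodularity, keeping its best $k_1$ loses at most $j\hat V/k_1\le y/7$. Since $1-c-1/7\ge-c/7$,
$$f(Q\cup T)\ge f(OPT)-\tfrac c7f(Q).$$
Write $F=f(Q\cup Q')$ and $V_0=36bV=f(Q\cup T)-F$. Then $V_0\ge f(OPT)-(1+c/7)F$, and so
$$F+\rho V_0\ge\rho f(OPT)+cF\big(\tfrac1e-\tfrac17\big)\ge\rho f(OPT)+cF/5.\tag{2}$$

If $V_0\ge f(OPT)/20$, then $cV=\kappa V_0/(36\hat V)\ge\kappa/2880\ge\gamma k$. Otherwise $F\ge0.8f(OPT)$, and
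$$36b\,f_1(S_0)\ge(1-c)(V_0-kb/50)\ge\rho V_0-0.13\,cf(OPT).$$
The last term of (2) covers this loss. ∎

### B.2 Choice of the Seed

In Sections B.2 and B.3 we write $f,\epsilon$ for $f_1,\epsilon_1$, and we assume $cV\ge\gamma k$. Regularity gives $cV\le k$. Define
$$\bar w=\frac{w(O)}k\ge\frac Vk,\qquad \nu=cV-g(O)=(1-c)\big(w(O)-V\big)\ge0,\qquad H=\sum_{o\in O}(w_o-\bar w)_+^2 .$$
Note that
$$(1-1/e)g(O)+\ell(O)=\rho V+\nu/e.\tag{3}$$
For an element $u$ of a seed, let $f_u$ be its gain when it was appended.

**Lemma 5.** *There are $a\in\mathcal A$ and a seed $P$ such that every $u\in P$ has $f_u\ge\bar w+a/2$ and $w_u-f_u\le5\varphi$, and*
$$(1-c)H\le k\epsilon+\frac{4|\mathcal A|}{\varphi}\big(\nu+4a|P|\big).$$

**Proof.** If $k=1$, then $H=0$ and $P=\emptyset$ works. Assume $k\ge2$.

Let $N_a=|\{o\in O:w_o\ge\bar w+a\}|$, and choose $a\in\mathcal A$ to maximize $a^2N_a$. Every difference $w_o-\bar w$ is at most $1$. If it exceeds $\sqrt\epsilon$, it lies in $[a',2a')$ for some $a'\in\mathcal A$. Hence $H\le k\epsilon+4|\mathcal A|a^2N_a$.

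In the list built at level $a$, let $P^*$ be the prefix of elements with $\hat w_u\ge\bar w+a-\varphi a$. Its members satisfy $f_u\ge\hat w_u-4\varphi a\ge\bar w+a/2$ and $w_u-f_u\le5\varphi a$. Let $P$ be its longest prefix whose length is a power of two, or $\emptyset$ if $P^*$ is empty. It suffices to show that
$$\varphi aN_a\le w(O)-V+4|P|.\tag{4}$$

If $|P^*|=\lfloor k/2\rfloor$, then $4|P|\ge k$ and (4) holds. Otherwise the scan reached every element counted by $N_a$. Each such element outside $P^*$ was rejected, so submodularity gives $w_o-\Delta f(P^*,o)\ge\varphi a$. Using $f(O\cup P^*)\ge V+\ell(P^*\setminus O)$,
$$\begin{aligned}\varphi a(N_a-|P^*|)&\le\sum_{o\in O\setminus P^*}\big(w_o-\Delta f(P^*,o)\big)\\&\le w(O\setminus P^*)-f(O\cup P^*)+f(P^*)\\&\le w(O)-V+g(P^*).\end{aligned}$$
Since $g(P^*)\le|P^*|\le2|P|$, inequality (4) follows. ∎

### B.3 Analysis of the Swap Process

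Fix a seed $P$, and ignore the cost cutoff for now. Put
$$p=|P|,\quad j=|P\cap O|,\quad O'=O\setminus P,\quad K=|O'|=k-j\ge k',\quad\bar\ell=\ell(O')/K.$$
At time $t$, write $r=1-t$ and $I=B\cap O'$, and define
$$G=\mathbb E\,g(P\cup B^t),\qquad J=\frac{\mu\,(g(O)-G)_+}{K},\qquad\Phi=\mu G+\ell(P)+t\,\ell(B).$$
Then $\Phi(1)$ is the value of the output. Between arrivals,
$$\Phi'=\sigma\mu G+\sum_{s\in B}W_s .$$
By submodularity, replacing $s$ by $v$ raises $\Phi$ by at least $t(W_v-W_s)\ge0$.

For a call of RPS at time $t$ with incumbent $s$, let $x_s=\mathbb E[W_v-W_s]$ and $y_s=\Pr(v\in O'\setminus B)$. Set both to zero when $h(t)\le\epsilon'$. Define the error rate
$$E=4kz+\sum_{s\in B}x_s+8\eta tr^2\Big(|I|+\sum_{s\in B}y_s\Big).$$

**Lemma 6.** *For every $\xi'\in[0,1/2]$, between arrivals,*
$$\Phi'\ge\sigma\mu g(O)+k'\bar\ell+\frac{jJ}2+\xi't\sum_{s\in I}(J+\bar\ell-\ell_s)-2E.$$

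**Proof.** Let $W^*$ be the average weight on $O'$. We first show that
$$k'W^*-\sum_{s\in B}W_s\le E,\qquad\sum_{s\in I}(W^*-W_s)\le E.\tag{5}$$
Let $q=|O'\setminus B|$. If $q=0$, then $B=O'$ and both left sides vanish. Otherwise let $\bar W$ be the average weight on $O'\setminus B$. Theorem 1 gives
$$\bar W-W_s\le4z+x_s+\frac{4D}{q}y_s.\tag{6}$$
This also holds when $h(t)\le\epsilon'$, because then $z=1$.

Put $\pi_s=1-(k'/K)\mathbf 1[s\in I]\in[0,1]$, so that $\sum_B\pi_s=k'q/K\le q$. The first expression in (5) equals $\sum_B\pi_s(\bar W-W_s)$. Since $1/q=1/K+|I|/(qK)$,
$$\frac1q\sum_B\pi_sy_s\le\frac1K\Big(\sum_By_s+|I|\Big).$$
The second expression in (5) equals $(q/K)\sum_I(\bar W-W_s)$. Both bounds now follow from (6) and $4D/K\le8\eta tr^2$.

Next, the expected gain under $g$ of $o\in O'$ at $P\cup B^t$ is $\partial_o$ if $o\notin B$, and $(1-t)\partial_o$ if $o\in B$. These gains sum to at least $(g(O)-G)_+$. Thus
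$$W^*\ge\bar\ell+J+\frac{t\mu}K\sum_{s\in I}\partial_s.\tag{7}$$
As $k'=\sigma(K+j)$, we have $\sigma\mu G+k'J\ge\sigma\mu g(O)+jJ/2$. Together with (5), (7) and $k'/K\ge\xi'$, this gives
$$\Phi'\ge\sigma\mu g(O)+k'\bar\ell+\frac{jJ}2+\xi't\sum_{s\in I}\mu\partial_s-E.$$
Finally, (5) and (7) imply $\sum_I\mu\partial_s=\sum_I(W_s-\ell_s)\ge\sum_I(\bar\ell+J-\ell_s)-E$. ∎

The next lemma charges the error to the jumps of $\Phi$ and to the accumulated overlap
$$Z=\int_0^1h(t)|I|\,dt\le k.$$

**Lemma 7.** *Let $\tau\le1$ be a stopping time, and let $\Gamma_\tau$ be the sum of the jumps of $\Phi$ in $(\tau,1]$. With probability at least $9/10$,*
$$2\int_\tau^1E\,dt\le\Gamma_\tau+144\eta Z+k\epsilon/4.$$

**Proof.** We apply Lemma 9 three times.

The sum of $t(W_v-W_s)$ over arrivals after $\tau$ is at most $\Gamma_\tau$. Its compensator is $L\int_\tau^1\sum_Bx_s\,dt$. Since $L\ge4$,
$$2\int_\tau^1\sum_Bx_s\,dt\le\Gamma_\tau+O(1/L).$$

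Now consider the whole interval $[0,1]$. Let $S_{\rm in}$ be the sum of $h(t)^2$ over arrivals at which a member of $O'\setminus B$ enters. Let $S_{\rm out}$ be the same sum over arrivals whose incumbent lies in $I$.

The compensator of $S_{\rm out}$ is $L\int_0^1 tr^2|I|\,dt\le LZ$, so $S_{\rm out}\le2LZ+O(1)$. The function $h^2$ vanishes at $0$ and $1$, and $|(h^2)'|\le2h$. Integration by parts gives
$$S_{\rm in}-S_{\rm out}\le\int_0^1h^2\,d|I|\le2Z.$$
The compensator of $S_{\rm in}$ is $L\int_0^1tr^2\sum_By_s\,dt$, and it is at most $2S_{\rm in}+O(1)$. Therefore
$$\int_0^1tr^2\sum_By_s\,dt\le8Z+O(1/L).$$

Also $\int_0^1tr^2|I|\,dt\le Z$ and $\int_0^1z\,dt\le4\epsilon'\ln(1/\epsilon')$. Adding the bounds,
$$2\int_\tau^1E\,dt\le\Gamma_\tau+144\eta Z+32k\epsilon'\ln(1/\epsilon')+O(1/L).$$
For large $C$, the last two terms total at most $k\epsilon/4$. ∎

On the event of Lemma 7, integrating Lemma 6 yields
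$$\begin{aligned}\Phi(1)\ge{}&\Phi(\tau)+(1-\mu(\tau))g(O)+(1-\tau)k'\bar\ell\\&+\int_\tau^1\Big[\frac{jJ}2+\xi't\sum_{s\in I}(J+\bar\ell-\ell_s)\Big]dt-144\eta Z-\frac{k\epsilon}4 .\end{aligned}\tag{8}$$

**Lemma 8.** *There is a seed from which Algorithm 3, with probability at least $1/2$, finishes and returns a set of value at least $\rho V-k\epsilon/2$.*

**Proof.** By Theorem 1, the expected cost of a run is at most
$$\int_{\epsilon'}^{1-\epsilon'}\frac{Lk}{t}\cdot\frac{2n}{\eta k r\epsilon'}\,dt\le\frac{4Ln\ln(1/\epsilon')}{\eta\epsilon'} .$$
A run is thus abandoned with probability at most $1/10$. It remains to prove the value bound with probability $4/5$.

Suppose first that $\nu\ge\beta k/4$. Take $P=\emptyset$, and use (8) with $\tau=0$ and $\xi'=0$. The claim follows from (3), because $144\eta Z\le\xi\beta k/2\le\nu/e$.

Now suppose that $\nu<\beta k/4$, and take $a$ and $P$ from Lemma 5. Let $\tau$ be the first time at which
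$$G\ge cV(1-\theta r),\tag{9}$$
with $\tau=1$ if there is none. With probability at least $4/5$, inequality (8) holds both for this stopping time and for time $0$. We distinguish two cases on that event.

*Case 1: (9) holds at time $\tau$.* Every set satisfies $(1-c)g(S)\le c\,\ell(S)$. Hence, at time $\tau$,
$$\Phi\ge\Big(\mu+\frac{1-c}c\Big)G\ge(1-c+c\mu)V(1-\theta r).$$
Since $g(O)=cV-\nu$,
$$\Phi+(1-\mu)g(O)\ge V-\theta r(1-c)V-\theta cV-\nu .$$
Every singleton value is at least $V/k-1$, and $k'\ge\theta k$. So $rk'\bar\ell\ge\theta r(1-c)(V-k)$. Apply (8) with $\xi'=0$, using $cV\le k$ and $\nu+144\eta k\le\theta k$:
$$\Phi(1)\ge V-3\theta k-k\epsilon/4 .$$
This suffices, because $3\theta k=0.3\gamma k\le cV/e$.

*Case 2: (9) never holds.* At all times $g(O)-G\ge\theta\gamma rk-\nu$, and so
$$J\ge\beta r-\nu/k.\tag{10}$$
We use (8) from time $0$ with $\xi'=\xi$, and bound its parts in turn.

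Members of $P$ have $0\le w_u-\bar w\le1$. Removing $j$ of them from $O$ therefore gives
$$(1-c)\bar w-j/K\le\bar\ell\le(1-c)\bar w.\tag{11}$$

*The initial terms.* Put $\mu_0=\mu(0)$ and $g_u=f_u-\ell_u$ for $u\in P$. We have $\mu_0-1/e\le\mu_0p/k$ and $g(O)\le kc\bar w$. Also,
$$\ell(P)+k'\bar\ell-\ell(O)=\sum_{u\in P\setminus O}(\ell_u-\bar\ell).$$
By (3), the first line of (8) is at least
$$\rho V+\frac\nu e+\mu_0\sum_{u\in P}(g_u-c\bar w)+\sum_{u\in P\setminus O}(\ell_u-\bar\ell).$$
By Lemma 5 and (11), an element of $P\setminus O$ contributes
$$\mu_0f_u+(1-\mu_0)\ell_u-\mu_0c\bar w-\bar\ell\ \ge\ \mu_0a/2\ \ge\ a/(2e).$$
An element of $P\cap O$ has $g_u=cw_u-(w_u-f_u)\ge c\bar w-5\varphi$. It contributes at least $-\beta/16$.

*The integral.* By (10) and $\nu<\beta k/4$, we have $\int_0^1jJ/2\,dt\ge j\beta/8$. By (10) and (11),
$$\sum_{s\in I}(J+\bar\ell-\ell_s)\ge\frac{\beta r|I|}2-\sum_{o\in O}\Big((1-c)(w_o-\bar w)-\frac{\beta r}2\Big)_+-\nu-j .$$
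Since $\int_0^1(x-\beta r/2)_+\,dr\le x_+^2/\beta$,
$$\int_0^1t\sum_{s\in I}(J+\bar\ell-\ell_s)\,dt\ge\frac{\beta Z}2-\frac{(1-c)H}\beta-\nu-j .$$

*The total.* The terms in $Z$ cancel, because $\xi\beta/2=144\eta$. As $\xi\le\beta/80$ and $a\le1$,
$$\frac{(p-j)a}{2e}+\frac{j\beta}{16}-\xi j\ge\frac{\beta ap}{20}.$$
Lemma 5 and the choice of $\xi$ give $\xi(1-c)H/\beta\le k\epsilon/4+\beta(\nu+4ap)/250$. Hence
$$\Phi(1)\ge\rho V+\Big(\frac1e-\xi-\frac\beta{250}\Big)\nu+\Big(\frac1{20}-\frac4{250}\Big)\beta ap-\frac{k\epsilon}2\ \ge\ \rho V-\frac{k\epsilon}2.\qquad∎$$

### B.4 Proof of Theorem 2

We return to the original notation. Section B.1 covers the exits in Steps 1 and 2.

If $cV\ge\gamma k$, Lemma 8 and repetition give a candidate of $f_1$-value at least $\rho V-k\epsilon_1/2$, with probability at least $1-\delta/2$. Step 7 loses at most another $k\epsilon_1/2$. Since $36bk\epsilon_1\le\kappa\epsilon$, Lemma 4 gives the guarantee. If $cV<\gamma k$, Lemma 4 gives it through the candidate $S_0$.

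To count samples, note that $b=\Theta(d)$. Hence
$$R_1=O(R/d),\qquad1/\epsilon_1=O(d/\epsilon),\qquad L=O\big(1+d/(\kappa\epsilon)\big).$$

- Steps 1, 3 and 4, and the construction of $S_0$, take $\tilde O(n(1+R_1^2))$ samples.
- Step 5 uses precisions $\Omega(\sqrt{\epsilon_1})$, so it takes $\tilde O(n(1+R_1^2)/\epsilon_1)$.
- There are $\tilde O(1)$ runs of Algorithm 3. RPS uses precisions at most $3/2$, so the cutoff limits each run to $\tilde O(Ln(1+R_1^2)/\epsilon_1)$ samples.
- Step 7 takes $\tilde O(k+R_1^2/\epsilon_1^2)$, which is within the preceding bound because $Ln\ge1/\epsilon_1$.

The total is $\tilde O(Ln(1+R_1^2)/\epsilon_1)$, as claimed.

Finally, we remove the idealization. Step 1 has $O(\log(2+R/\epsilon))$ rounds. Once $\hat V$ is known, the cutoff provides a known bound on the number of remaining estimates, polynomial in $n$, $d/\epsilon$ and $\log(1/\delta)$. Divide failure probability $\delta/4$ equally among the CTG calls and estimates of Step 1, and another $\delta/4$ equally among the remaining estimates. This costs only logarithmic factors. The real and idealized executions then agree with probability at least $1-\delta/2$. ∎

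## C Appendix for Section 5

**Proof of Theorem 3.** Put $m=\lfloor\kappa\epsilon/(4d_0)\rfloor$, $q=1-1/\kappa$ and $a=5\epsilon$. For large $C_0$,
$$1\le\frac{\kappa\epsilon}{8d_0}\le m\le\frac\kappa4,\qquad c\le cm\le\frac{\kappa\epsilon}4.$$

*The functions.* Let $\psi(x)=q^x$ for $x\le m$, and $\psi(x)=q^m(1-(x-m)/\kappa)_+$ for $x>m$. On the integers, $\psi$ is nonincreasing and convex. Moreover $\psi(x)\le q^x$, with equality for $x\le m+1$. For $O\subseteq U$, define
$$\chi_O(S)=\kappa\big(1-q^{|S\setminus O|}\psi(|S\cap O|)\big),$$
$$f_O(S)=(1-c)|S|+c\min\{\chi_O(S),\kappa-m\}+a|S\cap O|.$$
With $x=|S\cap O|$ and $y=|S\setminus O|$, the gains of $\chi_O$ are $q^y\psi(x)$ outside $O$ and $\kappa q^y(\psi(x)-\psi(x+1))$ inside $O$. They lie in $[0,1]$ and are nonincreasing in $x$ and $y$. Truncation preserves monotonicity, submodularity and this range. Hence $f_O$ is monotone and submodular with curvature at most $c$.

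If $|O|\ge\kappa$, the optimum is $\kappa-cm+a\kappa\in[\kappa,6\kappa]$. The required value is then at least $\rho\kappa+1.9\kappa\epsilon$. Since $q^\kappa\ge(1-1/\kappa)/e$, a feasible set with $|S\cap O|\le m$ has value at most
$$\rho\kappa+c+am\le\rho\kappa+1.5\kappa\epsilon.$$

Let $M=\kappa\ln(\kappa/m)>\kappa$. Call $S$ *revealing* if $|S|<M$ and $|S\cap O|>m$. A successful output must be revealing.

At any other set, $f_O$ has the same gains as
$$\tilde f_O(S)=f_\emptyset(S)+a|S\cap O|.$$
For $|S\cap O|\le m$ this follows from $\psi(x)=q^x$, $x\le m+1$. For $|S|\ge M$, both truncated terms are saturated. The executions on $f_O$ and $\tilde f_O$ can thus be coupled to agree up to the first revealing set.

*Revealing sets are unlikely.* Suppose that $N<nR^2/(64000\epsilon d_0)$, and stop the algorithm after $N$ samples. Put each element in $O$ independently with probability $p=2\kappa/n\le1/2$, and run the algorithm on $\tilde f_O$.

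After a known term is subtracted, a query about $u$ returns $\mathcal N(a\mathbf 1[u\in O],R^2)$. The memberships therefore remain independent given the transcript. Call $u$ *flagged* once the likelihood ratio of its samples in favor of $u\in O$ has reached $2$.

Let $\pi_0$ and $\pi_1$ be the probabilities that $u$ is ever flagged, given $u\notin O$ and $u\in O$ respectively. A change of measure gives $\pi_1\ge2\pi_0$. Let $N_u$ count the queries about $u$. Data processing for the Kullback–Leibler divergence gives
$$\frac{a^2}{2R^2}\,\mathbb E[N_u\mid u\notin O]\ge\mathrm{kl}(\pi_0,\pi_1)\ge\frac{(\pi_1-\pi_0)^2}{2\pi_1}\ge\frac{\pi_1}8 .$$
Also $\sum_u\mathbb E[N_u\mid u\notin O]\le N/(1-p)\le2N$. The expected number of flagged members of $O$ is thus at most $8pNa^2/R^2\le m/20$. With probability at least $9/10$, there are at most $m/2$ of them.

Given the transcript so far, each unflagged element lies in $O$ with probability at most $2p$. Any set of size below $M$ chosen from that transcript has, in expectation, at most $2pM\le m/12$ unflagged members of $O$. The last inequality uses the hypothesis on $n$. By the Chernoff bound, the set has at least $m/2$ such members with probability at most $2^{-m/2}$.

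The algorithm queries or outputs at most $N+1$ sets. The hypothesis on $\kappa$ gives $(N+1)2^{-m/2}\le1/10$. So a revealing set appears with probability at most $1/5$.

On the other hand, $\Pr(|O|\ge\kappa)\ge1-e^{-\kappa/4}\ge9/10$. The assumed guarantee then produces a revealing set with probability at least $9/20$, a contradiction. ∎

## D Technical Lemma

We use the standard Chernoff bound for sums over the arrivals of a point process.

**Lemma 9.** *Consider a Poisson process on $[0,1]$ with bounded rate $\lambda(t)$, whose arrivals carry adapted marks in $[0,2]$. Let $S$ be the sum of the marks. Let $A=\int_0^1\lambda(t)m(t)\,dt$ be its compensator, where $m(t)$ is the conditional mean of a mark at time $t$ given the past. Each of the inequalities*
$$A\le2S+14,\qquad S\le2A+14$$
*holds with probability at least $29/30$.*

**Proof.** For $x\in[0,2]$, convexity gives $e^{-x/2}-1\le-(1-1/e)x/2$ and $e^{x/2}-1\le(e-1)x/2$. Let $S_t$ and $A_t$ be the sum and the compensator up to time $t$. Then
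$$\exp\Big(\frac{(1-1/e)A_t-S_t}2\Big)\qquad\text{and}\qquad\exp\Big(\frac{S_t-(e-1)A_t}2\Big)$$
are nonnegative supermartingales starting at $1$. By Markov's inequality, each exceeds $30$ at time $1$ with probability at most $1/30$. Taking logarithms gives the claims. ∎
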